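# A Sharp Sample Complexity Threshold for Topology Estimation in Trees of Identical Poisson Filters

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how many consecutive samples are needed to recover a tree of $p$ stationary Gaussian processes when every edge carries the same known Poisson filter $H(z)=e^{b+az}$ and every node is driven by unit white noise. For a fixed error probability, the minimax sample complexity is $\Theta(\log p)$ if the peak gain is at most one. If the peak gain exceeds one, it is $(1+o(1))\sqrt{2\kappa p/\log p}$, where $\kappa$ is a half-plane capacity read from the Nichols plot of $H$. Hence the polylogarithmic bound that Tan and Willsky derived under a normality assumption has no unconditional counterpart in their model, even with a known filter and uniform mutual information margins. For peak gain above one, every maximum-weight spanning tree estimator built from pairwise weights needs $\Omega(p/\log p)$ samples. For the known filter $\sqrt{18+9z}$, such estimators need $\Omega(p)$ samples, although $O(\log p)$ suffice. The hard networks are deep, and their signal power grows exponentially with depth.**

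## I. Introduction

Picture a branching network of repeaters, all of the same make. Each one passes the signal of its parent through a stable linear time-invariant (LTI) filter and adds noise of its own. The filter is printed on the data sheet and every output can be recorded, but the wiring diagram has been lost. For how long must we record in order to redraw it?

For independent samples from a Gaussian tree with $p$ nodes and fixed edge strengths, the answer is of order $\log p$ [3]. Tan and Willsky [1] studied the question for one sample path of a tree of LTI systems. They ran the Chow–Liu algorithm [2] on spectral estimates of mutual information (MI) rates. Assuming that the transformed coherence estimates are exactly normal, they obtained the bound $O(\log^{1+\varepsilon}p)$. It is natural to hope that a better analysis, or a better algorithm, would remove the assumption.

This paper shows where such improvements must stop, and it makes two contributions. First, we find the minimax sample complexity for trees of identical, known Poisson filters. As soon as the peak gain exceeds one, it jumps from order $\log p$ to order $\sqrt{p/\log p}$, and we identify the leading constant. For the impulse response $h[n]=1/n!$, the threshold is $\sqrt{2p/\log p}$. Second, we show that the Chow–Liu reduction to pairwise weights is itself costly, however the weights are chosen. The loss is nearly quadratic for amplifying Poisson filters and exponential for an explicit algebraic filter. These results do not contradict the conditional theorem of [1]. They rule out an unconditional version whose constants depend only on the filters, the noise power and the MI margins.

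Materassi and Innocenti [4] proved consistency of a spanning tree method for LTI networks. Later guarantees that are logarithmic in $p$, such as [5], [6], assume uniformly bounded spectra. The lower bounds we know of for fully observed time series graphs of fixed edge strength and bounded in-degree are also logarithmic [6], [7]. Larger lower bounds are known for trees with hidden nodes [8] and for parameter estimation in under-excited systems [9]. Here every node is observed and excited, and there is no parameter to estimate. The obstruction is the unrecorded past, magnified by a string-unstable cascade [10].

Our algorithm follows the top-down approach to equal-variance models [6], [11]. The analytic core is a version, for derivative data, of the Coppersmith–Rivlin problem on polynomials bounded at equispaced points [12]. The use of equilibrium problems in that setting is due to Rakhmanov [13]; see also [14]. We also use the classical zero-counting argument for Angelesco systems [15]. An $n^2\log n$ law for polynomials on the graph of $e^z$, akin to the one behind our threshold, was proved by Coman and Poletsky [16].

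## II. Preliminaries and System Model

Let $\mathcal T$ be a tree on $\{1,\dots,p\}$ rooted at node 1. The parent of $j$ is $\pi(j)$, and the root has depth 1. We write $z$ for the unit delay, so a real, causal, stable filter is a series $H(z)=\sum_{n\ge0}h[n]z^n$. The node processes are

$$X_1=W_1,\qquad X_j=HX_{\pi(j)}+W_j\quad(j\ne1),\tag{1}$$

where the $W_j[n]$, $n\in\mathbb Z$, are independent standard Gaussians. This is the model of [1] with a white root and identical edges. Let $h_-$ and $h_+$ be the minimum and maximum of $|H|$ on the unit circle. We always assume $h_->0$. The MI margins required in [1] then hold uniformly.

*Proposition 2.1 (Uniform Margins):* There is $\xi>0$, depending only on $h_\pm$, with the following property. In every tree, the MI rate of each edge is at least $\xi$, and it exceeds by at least $\xi$ the MI rate of any non-adjacent pair whose path contains that edge.

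The estimator knows $H$ and sees the *window* $(X_j[0],\dots,X_j[N-1])$ of every node. Let $N^*(p,\delta)$ be the least $N$ for which some estimator has error probability at most $\delta$ on every tree.

A *pairwise estimator* assigns to each pair $\{i,j\}$ a weight that is a measurable function of their two windows. It returns the maximum-weight spanning tree, with ties broken by a fixed order on pairs. The weight functions may depend on $H,p,N,i,j$, so the algorithm of [1] is pairwise for any choice of segments, overlap and taper. Let $N^{\rm pair}(p,\delta)$ be the sample complexity within this class.

Our main example is the *Poisson filter*

$$H(z)=e^{b+az},\qquad h[n]=e^ba^n/n!,\qquad a>0,\ b\in\mathbb R,\tag{2}$$

whose peak gain is $e^{a+b}$. Its Nichols plot, the curve traced by $\log H$ on the unit circle, is a circle. For $a+b>0$, the part of the enclosed region with gain at least one is

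$$K:=\{\zeta\in\mathbb C:\ |\zeta-b|\le a,\ \operatorname{Re}\zeta\ge0\}.$$

Let $u$ be the bounded harmonic function on $\{\operatorname{Re}\zeta>0\}\setminus K$ with boundary values $\operatorname{Re}\zeta$. Extend it by $\operatorname{Re}\zeta$ on $K$ and by zero on the left half-plane. Then $u$ is uniformly continuous, and it is positive on the open right half-plane. Odd reflection near infinity shows that, for some $\kappa>0$,

$$u(\zeta)=(\kappa+o(1))\operatorname{Re}(1/\zeta)\quad\text{uniformly as }\zeta\to\infty,\ \operatorname{Re}\zeta>0.\tag{3}$$

The number $\kappa$ is the *half-plane capacity* of $K$ [17].

When $|b|<a$, put $y=\sqrt{a^2-b^2}$ and $\alpha=\pi/\arccos(b/a)$. The map $\zeta\mapsto\alpha y\cot(\alpha\arctan(y/\zeta))$ takes the domain conformally onto the right half-plane. Expanding it at infinity gives

$$\kappa=(a^2-b^2)(\alpha^2-1)/3.$$

In particular, $\kappa=a^2$ when $b=0$.

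## III. An Algorithm to Estimate the Network Topology Via Prediction Along Paths

If $HX_i$ were observed, the children of $i$ could be found by subtracting it from the other signals. However, $HX_i$ depends on the values of $X_i$ before time 0. The algorithm therefore predicts it from the windows of $i$ and of all its ancestors. Given a test length $r\le N$, it proceeds as follows.

1) Place node 1 in the tree.

2) Take an unprocessed placed node $i$ of smallest depth. Treating the path found from 1 to $i$ as correct, compute for $N-r\le t<N$ the conditional mean $\hat Y_i[t]$ of $(HX_i)[t]$ given the windows on that path.

3) Attach to $i$ every unplaced node $j$ such that
$$\frac1r\sum_{t=N-r}^{N-1}\big(X_j[t]-\hat Y_i[t]\big)^2\le1+\frac{h_-^2}2 .$$

4) Return to Step 2 until every placed node has been processed.

Step 2 solves a linear system of size at most $pN$. Given the model covariances, the algorithm thus uses polynomially many exact arithmetic operations.

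Both our upper and lower bounds are governed by one family of matrices. In the chain $1\to2\to\dots\to d$, let $\Sigma_{d,k}$ be the conditional covariance of the window of $HX_d$ given the windows of the last $k$ nodes. Its rows and columns are indexed by $0,\dots,N-1$.

*Proposition 3.1 (Error of the Algorithm):* There are $c,C>0$, depending only on $h_-$, such that on every tree the error probability is at most

$$p^2e^{-cr}+Cp\max_{N-r\le t<N}\Sigma_{p,p}[t,t].\tag{4}$$

*Proof:* Let $j$ lie off the path from 1 to $i$. Then $X_j-HX_i=W_j+H(X_{\pi(j)}-X_i)$, and the two terms are independent. If $\pi(j)=i$, this is unit white noise. Otherwise, one of $i,\pi(j)$ is not an ancestor of the other, and its noise enters through $\pm H$. The spectrum is then at least $1+h_-^2$, so the energy of $r$ samples stochastically dominates $(1+h_-^2)\chi^2_r$. Outside an event of probability $p^2e^{-cr}$, all these empirical powers are at most $1+h_-^2/4$ in the first case and at least $1+3h_-^2/4$ in the second.

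Define $\hat Y_i$ using the true path. Conditioning a chain on the entire noise of its first nodes leaves a shorter chain, so $\Sigma_{d,d}\preceq\Sigma_{p,p}$ for $d\le p$. By Markov's inequality, all root-mean-square prediction errors are too small to change a test, except with probability bounded by the second term of (4). Induction on the steps shows that the algorithm then uses only true paths and returns $\mathcal T$. ∎

## IV. Sample Complexity and Proof Outline

Throughout, $H$ and $\delta\in(0,1)$ are fixed and $p\to\infty$.

### A. The Threshold and the Cost of Pairwise Weights

*Theorem 4.1 (Sample Complexity):* Consider (1) with the Poisson filter (2).

(a) If $a+b\le0$, then $N^*(p,\delta)=\Theta(\log p)$.

(b) If $a+b>0$, then
$$N^*(p,\delta)=(1+o(1))N_c(p),\qquad N_c(p):=\sqrt{\frac{2\kappa p}{\log p}}.\tag{5}$$
More precisely, fix $\epsilon\in(0,1)$. With $N=\lceil(1+\epsilon)N_c(p)\rceil$ and $r=\lfloor\epsilon N_c(p)/2\rfloor$, the worst-case error probability of the algorithm tends to zero. With $N\le(1-\epsilon)N_c(p)$, the worst-case error probability of every estimator tends to one.

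*Theorem 4.2 (Cost of Pairwise Weights):* Consider (1).

(a) For the Poisson filter with $a+b>0$,
$$N^{\rm pair}(p,\delta)\ge(1-o(1))\frac{(a+b)\,p}{2\log p}.$$

(b) For $H(z)=\sqrt{18+9z}$, we have $N^*(p,\delta)=\Theta(\log p)$ and $N^{\rm pair}(p,\delta)=\Omega(p)$.

The filter in part (b) has larger gain than $e^z$ at every frequency, and its impulse response decays more slowly. Yet its networks are far easier to learn, so neither larger gain nor longer memory need make the problem harder.

### B. Proof Outline

Theorem 4.1 rests on four lemmata, proved in the Appendix. The first reduces lower bounds to a question about $\Sigma_{d,k}$. Let $d=p-q$. A *fork* consists of the chain $1\to\dots\to d-1$, of $q$ *siblings* attached to node $d-1$, and of the leaf $p$ attached to one sibling. There are $q$ forks.

*Lemma 4.3 (Indistinguishable Forks):* Observe the windows of the leaf, the siblings and the $k-1$ nearest ancestors of the siblings. The relative entropy between the laws of these data under any two forks is at most
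$$\frac{Nh_+^2}{1+\lambda_{\min}(\Sigma_{d,k})/q}.$$

For a Poisson filter, crossing an edge acts like a unit translation, and a time delay acts like differentiation. The data along a chain are therefore essentially the first $N$ derivatives of one function at the integers. The next two lemmata decide when such data control the function one step further.

Let $T$ be an integer and $m\to\infty$ a real number, and put $L:=2T/m^2$. Call $(T,m)$ *admissible* if $\log m\le L=O(\log m)$. We write $A\lessapprox A'$ if $A\le e^{o(m\log m)}A'$, uniformly in all quantities not declared fixed. Let $\mathcal P_\eta$ be the space of products of $e^{-(1+\eta)s}$ with a real polynomial in $s$ of degree less than $T$. For integers $k$, define
$$I_k:=[k,k+1],\qquad\mu_{k,j}(\psi):=\int_{I_k}\psi(s)\frac{(s-k)^j}{j!}\,ds .$$

*Lemma 4.4 (Interpolation from Moments):* Let $(T,m)$ be admissible and fix $\eta\ge0$. There are integers $0\le n_k\le m+1$, $k\ge0$, with $\sum_kn_k=T$ and $n_0=(1+o(1))m$, for which the following holds. Any prescription of the moments $\mu_{k,j}$, $j<n_k$, is attained by a unique $\psi\in\mathcal P_\eta$. For all $k\ge0$,

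$$\sup_{I_k}|\psi|\lessapprox\max_{l\ge0,\ j<n_l}e^{\eta(l-k)}e^{(n_k-n_l)L}\,j!\,|\mu_{l,j}(\psi)|.\tag{6}$$

The bound for $k=0$ also holds on $I_{-1}$.

*Lemma 4.5 (Derivative Data at the Integers):* Let $(T,m)$ be admissible.

(a) Fix $\epsilon,\eta>0$. Suppose that $L=\log m$ and $N\le(1-\epsilon)m$. For any $v_0,\dots,v_{N-1}\in[-1,1]$, there is $f\in\mathcal P_\eta$ with $|f(s)|\lessapprox e^{mL-\eta s}$ for $s\ge0$ and
$$|f^{(n)}(0)-v_n|+|f^{(n)}(k)|\lessapprox e^{-\epsilon mL}\qquad(n<N,\ k=1,2,\dots).$$

(b) Suppose that $m+1\le N=O(m)$. Let $F(s)=\int e^{-s\zeta}d\nu(\zeta)$, where $\nu$ is a complex measure on a fixed compact subset of $\{\operatorname{Re}\zeta>0\}$. With $B(\zeta):=(\zeta-1)/(\zeta+1)$, assume
$$\int|B|^T\,d|\nu|\lessapprox1,\qquad|F^{(n)}(k)|\lessapprox1\quad(n<N,\ k=0,1,\dots).$$
Then $|F^{(n)}(s)|\lessapprox e^{mL}$ for all $s\ge-1$ and $n\le N$.

The transition thus occurs at $N^2\log N\approx2T$. The maximum principle shows that a chain of depth $d$ corresponds to $2T\approx\kappa d$, which explains (5).

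*Lemma 4.6 (Prediction Threshold):* Let $H$ be a Poisson filter with $a+b>0$, and fix $\epsilon\in(0,1)$. There is $c>0$ such that the following hold for all large $d$.

(a) If $N\le(1-\epsilon)N_c(d)$, then $\lambda_{\min}(\Sigma_{d,d})\ge e^{c\sqrt{d\log d}}$.

(b) If $(1+\epsilon)N_c(d)\le t<N\le4N_c(d)$, then $\Sigma_{d,d}[t,t]\le e^{-c\sqrt{d\log d}}$.

Below the threshold, the unrecorded past swamps the noise in every direction, and Lemma 4.3 applies. Above it, the end of the window can be predicted almost exactly, and Proposition 3.1 applies.

## V. Conclusion

For trees of identical, known Poisson filters with peak gain above one, topology estimation has a sharp threshold at $\sqrt{2\kappa p/\log p}$ samples. Stable edges and uniform MI margins therefore do not imply polylogarithmic sample complexity. Pairwise weights can add a further loss, which is exponential for one algebraic filter. We have not determined whether the pairwise lower bounds are attained, nor the behavior when $\delta$ decreases rapidly with $p$. It would also be interesting to classify the amplifying filters for which $O(\log p)$ samples suffice.

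## Appendix

Positive constants $c,C$ may change from line to line and may depend on fixed quantities. The norm $\|\cdot\|$ is the $\ell_2$ norm of Taylor coefficients. We use a standard fact: on polynomials of degree less than $n$, coefficient norms about a fixed center, and supremum or $L^2$ norms on a fixed disc or interval, agree up to factors $e^{O(n)}$.

A conditional variance is a least-squares residual, so

$$\lambda_{\min}(\Sigma_{d,k})=\min\operatorname{Var}\Big(P_0HX_d+\sum_{l=1}^kP_lX_{d+1-l}\Big),\tag{7}$$

where the minimum is over real polynomials $P_l(z)$ of degree less than $N$ with $\|P_0\|=1$. Put $P_l=0$ for $l>k$, and define $Q_0=P_0$ and $Q_l=HQ_{l-1}+P_l$. The noise $W_{d+1-l}$ enters (7) through the filter $Q_l$. Hence the variance equals $\Lambda^2-1$, where $\Lambda^2:=\sum_{l=0}^d\|Q_l\|^2$.

For the Poisson filter we always relate $\zeta$ and $z$ by $\zeta=b+az$. We then have

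$$G(\zeta):=\sum_{l=0}^dP_l(z)e^{-l\zeta}=e^{-d\zeta}Q_d(z).\tag{8}$$

### A. Proof of Proposition 2.1

The spectrum at depth $k$ satisfies $\Phi_1=1$ and $\Phi_k=1+|H|^2\Phi_{k-1}$. Thus $\Phi_k\le\Phi_{k+1}\le(1+h_+^2)\Phi_k$. An edge whose lower end has depth $k$ has squared coherence $1-1/\Phi_k$. Its MI rate is $\frac1{4\pi}\int_0^{2\pi}\log\Phi_k\ge\frac12\log(1+h_-^2)$.

A longer path through this edge contains an adjacent edge whose lower end has depth at most $k+1$. Squared coherences multiply along paths. The coherence $\gamma$ of the endpoints therefore satisfies $|\gamma|^2\le(1-1/\Phi_k)(1-1/\Phi_{k+1})$, and
$$(1-|\gamma|^2)\Phi_k\ge1+\Big(1-\frac1{\Phi_k}\Big)\frac{\Phi_k}{\Phi_{k+1}}\ge1+\frac{h_-^2}{(1+h_-^2)(1+h_+^2)}.$$
The difference of the two MI rates is $\frac1{4\pi}$ times the integral of the logarithm of the left side. ∎

### B. Proof of Lemma 4.3

The observed windows other than that of the leaf have the same law in every fork. Condition on them. By symmetry among the siblings, the conditional covariance $S$ of the leaf's window is also the same in every fork.

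To bound $S$, take a combination as in (7), with $P_0H$ applied to the leaf's parent and a separate polynomial applied to each sibling. Let $P_1$ be the sum of the sibling polynomials. The noises of nodes $1,\dots,d-1$ enter exactly as in (7). The $q$ sibling noises enter through filters that sum to $Q_1=P_0H+P_1$, so they contribute at least $\|Q_1\|^2/q$. Adding the leaf's own noise gives $S\succeq(1+\lambda_{\min}(\Sigma_{d,k})/q)I$.

For parents $j$ and $j'$, the conditional means differ by a conditional expectation $D$ of the window of $H(W_j-W_{j'})$. Hence $\mathbb E|D|^2\le2Nh_+^2$. The relative entropy equals $\frac12\mathbb E[D^{\mathsf T}S^{-1}D]$, which gives the claim. ∎

### C. Proof of Lemma 4.4

*Step 1: An equilibrium problem.* Let $\ell(k)=\log(1+|k|)$. Among nonnegative sequences $(y_k)_{k\ge0}$ with sum $T$ and finite first moment, minimize
$$\frac L2\sum_ky_k^2+\sum_kky_k-\frac12\sum_{k,l}y_ky_l\,\ell(k-l).$$
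Since $\ell(k-l)\le\ell(k)+\ell(l)$, a minimizing sequence has bounded first moments. Along a pointwise convergent subsequence, the mass and the last term converge. Fatou's lemma then gives a minimizer $y$, which we extend by zero to $k<0$.

Moving mass between two sites shows that, for a constant $c_0$,

$$Ly_k=\max\{U(k),0\}\quad(k\ge0),\qquad U(k):=\sum_ly_l\,\ell(k-l)-k-c_0\quad(k\in\mathbb Z).\tag{9}$$

The function $U$ is strictly decreasing up to the first point of the support of $y$. It is concave between consecutive support points and tends to $-\infty$ as $k\to\infty$. By (9), the support is therefore an interval $\{0,\dots,k_*\}$, and $U(-1)>U(0)$.

The second differences of $\ell$ sum to zero and are negative away from the origin. So $U$ has a positive second difference at any $k$ where $y_k$ is largest. For $k\ge1$ this contradicts (9). Thus $y_k\le y_0$ for all $k$.

*Step 2: Balance of forces.* The following identity is a discrete analogue of Rice's path-independent integral [18]. The function $\Delta(j)=\ell(j+1)-\ell(j-1)$ is odd, and
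$$U(k-1)-U(k+1)=2-\sum_ly_l\Delta(k-l).$$
Multiply by $y_k$ and sum over $k\ge i$, where $0\le i\le k_*$. The left side telescopes by (9), and the terms with $k,l\ge i$ cancel on the right. This leaves

$$y_iU(i-1)+y_{k_*}|U(k_*+1)|+\sum_{l<i\le k}y_ky_l\Delta(k-l)=2\sum_{k\ge i}y_k.\tag{10}$$

All three terms on the left are nonnegative. Taking $i=0$ gives $Ly_0^2\le2T$, that is, $y_0\le m$. Taking $i=k_*$ shows that the middle term is at most $2m$. Returning to $i=0$, we get

$$y_0U(-1)\ge m^2L-2m.\tag{11}$$

Next, sum (10) over $i$ in an interval $J$ of the support. Since $j\Delta(j)\ge1$ for $j\ge1$, the sum of $y_ky_l$ over pairs $l<k$ in $J$ is at most $2T|J|$. Hence
$$\Big(\sum_{k\in J}y_k\Big)^2\le(4T+m^2)|J|\le3Lm^2|J|.$$
Use $y_l\le m$ within distance $L$ of $k$, and use this bound on dyadic shells beyond that distance. The result is

$$\sup_{k\in\mathbb Z}\sum_l\frac{y_l}{1+|k-l|}=O(m\log L).\tag{12}$$

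In particular, $U(-1)=Ly_0+O(m\log L)$. Then (11) gives $y_0=(1+o(1))m$.

*Step 3: Rounding.* From $0<U(k_*)\le U(0)+T\ell(k_*)-k_*$ we get $k_*=O(T^2)$. Define
$$n_k=\lfloor y_0+\dots+y_k\rfloor-\lfloor y_0+\dots+y_{k-1}\rfloor,\qquad\Psi(k)=e^{-k}\prod_l(1+|k-l|)^{n_l}.$$
The $n_k$ sum to $T$, vanish for $k>k_*$, and satisfy $|n_k-y_k|<1$. They also satisfy (12). The partial sums of $n_k-y_k$ are bounded by 1, so summation by parts gives $\log\Psi(k)=U(k)+c_0+O(\log T)$. By (9), for $k\ge0$ and $n_l>0$,

$$\Psi(k)/\Psi(l)\lessapprox e^{(n_k-n_l)L},\qquad\Psi(-1)\lessapprox\Psi(0).\tag{13}$$

*Step 4: Counting zeros.* Fix $l$ with $n_l>0$. Suppose that $\psi\in\mathcal P_\eta$ has $\mu_{k,j}(\psi)=0$ for all $k\ne l$ and $j<n_k$. By orthogonality, $\psi$ has at least $n_k$ zeros in the interior of each $I_k$ with $k\neq l$. Choose $n_k$ of them in each such interval, and let $\chi$ be $e^{-(1+\eta)s}$ times the monic polynomial with the chosen zeros. Then $\psi=R\chi$ for a polynomial $R$ of degree less than $n_l$. Let $|R|_1$ be the sum of the absolute coefficients of $R$ in powers of $s-l$.

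The function $\chi$ has one sign on $I_l$. If $|k-l|=j\ge1$, the distance from the middle third of $I_l$ to $I_k$ is $j-2/3\ge(1+j)e^{-4/(1+j)}$. By (12), $e^{-\eta l}\Psi(l)\lessapprox|\chi|$ on that middle third. Consequently,
$$|R|_1^2\,e^{-\eta l}\Psi(l)\lessapprox\Big|\int_{I_l}R^2\chi\Big|=\Big|\int_{I_l}R\psi\Big|\le|R|_1\max_{j<n_l}j!\,|\mu_{l,j}(\psi)|.$$

On any $I_k$ we have $|R(s)|\le|R|_1(1+|k-l|)^{n_l}$, and so $|\psi|\le|R|_1e^{-\eta k}\Psi(k)$. Together with (13), this proves (6) for such $\psi$, including the claim on $I_{-1}$.

In particular, $\psi=0$ if all $T$ moments vanish, so the moment map is a bijection. A general $\psi$ is therefore a sum of at most $T$ functions of the kind just treated. Since $T\lessapprox1$, the lemma follows. ∎

### D. Proof of Lemma 4.5

(a) For large $m$ we have $N\le n_0$. Choose $\psi\in\mathcal P_\eta$ with $\mu_{0,j}=(-1)^{j+1}v_{N-1-j}$ for $j<N$, and with all other prescribed moments zero. Since $j!\le e^{NL}$ for $j<N$, (6) gives
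$$\sup_{I_k}|\psi|\lessapprox e^{-\eta k+n_kL-\epsilon mL}.$$
For $k\ge1$, the moment $\mu_{k,j}$ vanishes if $j<n_k$, and otherwise its modulus is at most $\sup_{I_k}|\psi|/n_k!$. As $n!\ge m^ne^{-m}$, we obtain $|\mu_{k,j}|\lessapprox e^{-\eta k-\epsilon mL}$ for all $j$ and all $k\ge1$.

Differentiation is invertible on $\mathcal P_\eta$. Let $f\in\mathcal P_\eta$ satisfy $f^{(N)}=\psi$. For $j<N$,
$$f^{(N-1-j)}(s)=(-1)^{j+1}\int_s^\infty\psi(x)\frac{(x-s)^j}{j!}\,dx.$$
The case $j=N-1$ gives the bound on $|f(s)|$. At an integer $s=k$, the integral equals
$$\sum_{l\ge k}\sum_{i\le j}\frac{(l-k)^{j-i}}{(j-i)!}\,\mu_{l,i}.$$
Since $x^n/n!\le(2/\eta)^ne^{\eta x/2}$ for $x\ge0$, the terms with $l\ge1$ have total modulus $\lessapprox e^{-\epsilon mL}$. The term $l=0$ occurs only when $k=0$, and it contributes $v_{N-1-j}$ to $f^{(N-1-j)}(0)$.

(b) The Laguerre polynomials $\mathcal L_i$ satisfy $|e^{-x}\mathcal L_i(2x)|\le1$ for $x\ge0$. Their generating function [19] gives
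$$e^{-x\zeta}=\frac2{1+\zeta}\sum_{i\ge0}B(\zeta)^ie^{-x}\mathcal L_i(2x)\qquad(\operatorname{Re}\zeta>0).$$
Put $x=s+1$, multiply by $(-\zeta)^Ne^\zeta$, integrate against $\nu$, and keep the terms with $i<T$. This produces a function $\psi$, with real and imaginary parts in $\mathcal P_0$, such that $|F^{(N)}-\psi|\lessapprox1$ on $[-1,\infty)$.

For $j<N$, integration by parts expresses $\mu_{k,j}(F^{(N)})$ through at most $N+1$ of the values $F^{(n)}(k)$ and $F^{(n)}(k+1)$ with $n<N$. The coefficients have modulus at most one. Hence $|\mu_{k,j}(\psi)|\lessapprox1$ for $j<n_k\le N$.

Since $L\ge\log m$, we have $j!\lessapprox e^{n_lL}$ for $j<n_l$. So (6) gives $|\psi|\lessapprox e^{mL}$ on $[-1,\infty)$, which proves the claim for $n=N$. Taylor's formula about the nearest nonnegative integer gives it for $n<N$. ∎

### E. Proof of Lemma 4.6

Let $\mathsf Z=-(\partial_s+b)/a$, so that $\mathsf Ze^{-s\zeta}=ze^{-s\zeta}$. Let $\Gamma_{\eta,\rho}$ be the positively oriented boundary of $\{\operatorname{Re}\zeta\ge\eta/2,\ |\zeta|\le\rho\}$. For fixed $\lambda>0$,

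$$\log\Big|\frac{\zeta+\lambda}{\zeta-\lambda}\Big|=(2\lambda+o(1))\operatorname{Re}(1/\zeta)\quad\text{uniformly as }\zeta\to\infty.\tag{14}$$

In both parts, $T$ will be of order $d$, and $m$ is defined by $m^2\log m=2T$. Thus $L=\log m$ and $mL=\Theta(\sqrt{d\log d})=o(d)$.

**Part (a).** Take $T=\lfloor(1-\epsilon)\kappa d/2\rfloor$. Then $m\sim\sqrt{1-\epsilon}\,N_c(d)$, so $N\le(1-\epsilon/3)m$ for large $d$. Take any polynomials in (7). We show that $\Lambda$ is large by testing $G$ against a function from Lemma 4.5(a).

*Step 1: A bound on $G$.* Since $\|P_l\|\le(1+h_+)\Lambda$, the sum in (8) gives $|G(\zeta)|\lessapprox\Lambda|1+\zeta|^N$ for $\operatorname{Re}\zeta\ge0$.

Also $|Q_d|\le\Lambda e^{O(d)}$ on $|z|=2$, so the Taylor coefficients of $Q_d$ beyond index $Cd$ have absolute sum at most $\Lambda$. Cauchy–Schwarz on the others gives $|Q_d|\le C\sqrt d\,\Lambda$ on $|z|\le1$. Hence $|G|\lessapprox\Lambda e^{-d\operatorname{Re}\zeta}$ on $K$.

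The function $\log|G|-N\log|1+\zeta|+d\,u$ is subharmonic and bounded above on $\{\operatorname{Re}\zeta>0\}\setminus K$. The maximum principle gives

$$|G(\zeta)|\lessapprox\Lambda|1+\zeta|^Ne^{-d\,u(\zeta)}\qquad(\operatorname{Re}\zeta\ge0).\tag{15}$$

*Step 2: The test function.* Write $P_0(\mathsf Z)=\sum_{n<N}c_n\partial_s^n$. Since $\|P_0\|=1$, we have $1\lessapprox\sum|c_n|$. Take $f$ from Lemma 4.5(a), with $\epsilon/3$ in place of $\epsilon$, with $v_n=\operatorname{sgn}c_n$, and with $\eta=\epsilon$. Put $\lambda=1+\epsilon$.

The transform $\hat f(\zeta)=-\int_0^\infty f(s)e^{s\zeta}ds$ extends to a rational function vanishing at infinity. Its only pole is at $\lambda$ and has order at most $T$. The residue of $e^{-s\zeta}\hat f(\zeta)$ there is $f(s)$. Therefore, for large $\rho$,

$$\sum_{l=0}^d\big(P_l(\mathsf Z)f\big)(l)=\frac1{2\pi\mathrm i}\oint_{\Gamma_{\epsilon,\rho}}G(\zeta)\hat f(\zeta)\,d\zeta.\tag{16}$$

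On the line $\operatorname{Re}\zeta=\epsilon/2$ we have $|\hat f|\lessapprox e^{mL}=e^{o(d)}$. By the maximum principle, $|\hat f|\le e^{o(d)}|(\zeta+\lambda)/(\zeta-\lambda)|^T$ to the right of this line.

On the straight side of the contour, $u$ is bounded below by a positive constant. On the arc, compare (3) with (14), using $2\lambda T\le(1-\epsilon^2)\kappa d$. For a sufficiently large fixed $\rho$, (15) then gives $|G\hat f|\le\Lambda e^{-cd}$ on the whole contour.

By Lemma 4.5(a), the left side of (16) differs from $\sum|c_n|$ by an amount $\lessapprox\Lambda e^{-\epsilon mL/3}$. It follows that $1\lessapprox\Lambda e^{-\epsilon mL/3}$. In view of (7), this proves (a).

**Part (b).** Take $T=\lceil(1+\epsilon)\kappa d/2\rceil$. Then $m\sim\sqrt{1+\epsilon}\,N_c(d)$, so $(1+c)m\le t<N=O(m)$.

Replace the noises by deterministic inputs $w_1,\dots,w_d\in\ell_2(\mathbb Z)$ of total energy at most one. Let $x_1,\dots,x_d$ be the responses, and set $x_k=0$ for $k\le0$. By orthogonal projection, $\sqrt{\Sigma_{d,d}[t,t]}$ is the supremum of $|(Hx_d)[t]|$ over inputs whose responses all vanish on the window. Take such an input. All bounds below are uniform in it.

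*Step 1: Reduction to one function.* Let $\sigma$ be the uniform probability measure on the unit circle. Write $w_l[N-1-n]=\int z^n\hat w_l\,d\sigma$, so that $\int|\hat w_l|\,d\sigma\le1$ and
$$x_k[N-1-n]=\int z^n\sum_{l\le k}e^{(k-l)\zeta}\hat w_l\,d\sigma.$$
Let $A$ be the part of the circle where $\operatorname{Re}\zeta>0$, and define
$$g=\sum_{l=1}^de^{-l\zeta}\hat w_l,\qquad f(s)=\int_Ae^{(d-s)\zeta}g\,d\sigma.$$
Then $\int_A|g|\,d\sigma\le d$. For all $n\ge0$ and all integers $k\le d$,

$$\big|(\mathsf Z^nf)(d-k)-x_k[N-1-n]\big|\le d.\tag{17}$$

Indeed, the difference consists of the terms $l>k$ on $A$ and the terms $l\le k$ off $A$. In each of them, $|e^{(k-l)\zeta}|\le1$.

Since the responses vanish on the window, $|(\mathsf Z^nf)(k)|\le d$ for $n<N$ and all integers $k\ge0$. So, for every fixed $\eta>0$, the function $F_\eta(s)=e^{-\eta s}f(s)$ satisfies the hypothesis on derivatives in Lemma 4.5(b).

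*Step 2: A crude bound.* The function $F_\eta$ is represented by a measure of total variation $e^{O(d)}$ on $K+\eta$, where $|B|$ is bounded away from one. Hence Lemma 4.5(b) applies to the admissible pair $(C_\eta d,m)$, for a large fixed integer $C_\eta$. It gives $|f(s)|\le e^{\eta s+O(m\log m)}$ for $s\ge0$. As $\eta$ is arbitrary, $\sup_{[0,d]}|f|\le e^{o(d)}$.

*Step 3: The sharp bound.* For $\tau\notin K$, put
$$\hat f(\tau):=\int_A\frac{e^{d\zeta}g}{\tau-\zeta}\,d\sigma=e^{d\tau}\int_A\frac g{\tau-\zeta}\,d\sigma-\int_0^df(s)e^{s\tau}ds .$$
At distance at least $1/d$ from $K$, the last expression gives $\log|\hat f(\tau)|\le d\max\{\operatorname{Re}\tau,0\}+o(d)$. Apply the maximum principle to $\log|\hat f|-d\,u$ on $\{\operatorname{Re}\tau>0,\ \operatorname{dist}(\tau,K)>1/d\}$, using the uniform continuity of $u$. We find
$$|\hat f(\tau)|\le e^{d\,u(\tau)+o(d)}\qquad\text{whenever }\operatorname{dist}(\tau,K)\ge1/d.$$

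For large $\rho$, Cauchy's formula gives the new representation
$$F_2(s)=\frac1{2\pi\mathrm i}\oint_{\Gamma_{2,\rho}}e^{-s\tau}\hat f(\tau-2)\,d\tau.$$
On the straight side, $u(\tau-2)=0$ and $|B|$ is bounded away from one. On the arc, (3) and (14) give, as $\rho\to\infty$,
$$u(\tau-2)\le(\kappa+o(1))\operatorname{Re}(1/\tau),\qquad\log|B(\tau)|=-(2+o(1))\operatorname{Re}(1/\tau).$$
Since $2T\ge(1+\epsilon)\kappa d$, a large fixed $\rho$ yields $|B(\tau)|^T|\hat f(\tau-2)|\le e^{-cd}$ on the whole contour. Lemma 4.5(b) now applies to $F_2$ with the pair $(T,m)$. Hence $|\mathsf Z^Nf|\lessapprox e^{mL}$ on $[-1,0]$.

*Step 4: Conclusion.* Put $n=N-1-t$. Since $x_d$ vanishes on the window, $(Hx_d)[t]=\sum_{i>t}h[i]x_d[t-i]$. By (17), this differs from $\sum_{i>t}h[i](\mathsf Z^{n+i}f)(0)$ by at most $d\sum_{i>t}h[i]\lessapprox1/t!$.

The entire function $\phi(s)=e^{-bs}(\mathsf Z^nf)(-s)$ has $\phi^{(i)}(s)=a^ie^{-bs}(\mathsf Z^{n+i}f)(-s)$. Since $n+t+1=N$, Taylor's remainder formula gives
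$$\Big|\sum_{i>t}h[i](\mathsf Z^{n+i}f)(0)\Big|=e^b\Big|\sum_{i>t}\frac{\phi^{(i)}(0)}{i!}\Big|\le\frac{e^b\sup_{[0,1]}|\phi^{(t+1)}|}{(t+1)!}\lessapprox\frac{e^{mL}}{t!}.$$
Finally, $t!\ge e^{tL-m}$ and $t\ge(1+c)m$. Thus $|(Hx_d)[t]|\lessapprox e^{-cmL}$, which proves (b). ∎

### F. Proof of Theorem 4.1

For any $H$, take $d=2$ and $q=p-2$ in Lemma 4.3. The relative entropies are at most $Nh_+^2$, so Fano's inequality gives $N^*(p,\delta)=\Omega(\log p)$.

If $a+b\le0$, every node has variance at most $p$. Predicting by the truncated convolution gives $\Sigma_{p,p}[t,t]\le p(\sum_{i>t}h[i])^2$. This is at most $p^{-2}$ for $t\ge\log p$ and large $p$. Proposition 3.1, with $r=\lceil C\log p\rceil$ and $N=2r$, completes part (a).

If $a+b>0$, the upper bound in (b) follows from (4) and Lemma 4.6(b), applied with $d=p$ and $\epsilon/2$. For the lower bound, take $q=\lceil\log p\rceil$, so that $N_c(d)\sim N_c(p)$. By Lemmata 4.3 and 4.6(a), the relative entropies between the laws of all the data under the $q$ forks tend to zero. By Pinsker's inequality, the success probability of any estimator, averaged over the forks, is at most $1/q+o(1)$. ∎

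### G. Proof of Theorem 4.2

*Lower bounds.* Use the forks with $q=\lceil\log p\rceil$. If a pairwise estimator is correct, the pair joining the leaf to its parent ranks first among the $q$ leaf–sibling pairs. This ranking depends only on the windows of the leaf and the siblings. By Lemma 4.3 with $k=1$ and Pinsker's inequality, it suffices to prove $\lambda_{\min}(\Sigma_{d,1})\ge e^{cd}$.

For the Poisson filter, let $N\le(1-\epsilon)(a+b)d/(2\log d)$. Fix a closed disc inside $\{|\zeta-b|<a\}$ on which $\operatorname{Re}\zeta\ge(1-\epsilon/2)(a+b)$. By (8), $G=P_0+P_1e^{-\zeta}$ satisfies $|G|\le C\Lambda e^{-(1-\epsilon/2)(a+b)d}$ there.

As in Hermite's classical argument, the operator $(1+\partial_\zeta)^N$ annihilates $P_1e^{-\zeta}$. On polynomials of degree less than $N$, it is inverted by $\sum_{j<N}\binom{-N}j\partial_\zeta^j$. Thus $P_0$ is a combination of derivatives of $G$ of order less than $2N$, with coefficients of size $e^{O(N)}$. Cauchy's estimates on a smaller disc give
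$$1=\|P_0\|\le e^{O(N)}(2N)!\,\Lambda e^{-(1-\epsilon/2)(a+b)d}\le\Lambda e^{-\epsilon(a+b)d/2+o(d)}.$$
This proves (a).

For $H=\sqrt{18+9z}$ we have $h_-=3$, so the variance in (7) is at least $\|Q_d\|^2\ge9^{d-1}\|Q_1\|^2$. In the variable $y=H(z)$,
$$Q_1=yP_0(y^2/9-2)+P_1(y^2/9-2)$$
is a polynomial of degree less than $2N$. It is bounded by $2\|Q_1\|$ on the image of $\{|z|\le1/2\}$, which contains a fixed disc. Its coefficients are therefore at most $e^{O(N)}\|Q_1\|$. Its odd part determines $P_0$, so $1\le e^{O(N)}\|Q_1\|$. Hence $\lambda_{\min}(\Sigma_{d,1})\ge9^{d-1}e^{-O(N)}$, and $N^{\rm pair}(p,\delta)=\Omega(p)$.

*Upper bound for $H=\sqrt{18+9z}$.* Let $i'$ and $i''$ be the parent and grandparent of $i$, with the signals of missing nodes set to zero. Define
$$Y_i:=H^2X_{i'}+H(X_i-H^2X_{i''})=HX_i+H^2W_{i'}.$$
The filter $H^2$ has two taps, the process $X_i-H^2X_{i''}=W_i+HW_{i'}$ has bounded variance, and $h[n]=O(2^{-n})$. So $Y_i[t]$ can be computed from the windows with error variance $O(4^{-t})$ for $t\ge1$. Use this approximation as $\hat Y_i[t]$ in the algorithm.

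If the earlier steps were correct, every node $j$ that is unplaced when $i$ is processed is deeper than $i$. For such $j$,
$$X_j-Y_i=W_j+H(X_{\pi(j)}-X_i)-H^2W_{i'}.$$
If $\pi(j)=i$, the spectrum is $\Phi=1+|H|^4$, or $\Phi=1$ when $i$ is the root. Otherwise, $W_j$ enters with coefficient 1 and $W_{\pi(j)}$ enters through $H$. The noise $W_{i'}$, if present, enters through $-2H^2$ or through $H^k-2H^2$ with $k\ge2$. Since $|H|\ge3$, these filters have modulus at least $|H|^2$. The spectrum is then at least $\Phi+9$.

Set the threshold in Step 3 to the frequency average of $\Phi$ plus 4. The energy of a centered Gaussian vector is stochastically increasing in its covariance, and $\Phi$ is bounded. Bernstein's inequality and the argument of Proposition 3.1 therefore bound the error probability by $p^2e^{-cr}+Cp\,4^{-(N-r)}$. Taking $r=\lceil C\log p\rceil$ and $N=2r$ gives $N^*(p,\delta)=O(\log p)$. The matching lower bound was proved in Appendix F. ∎
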